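# Exponentially Many Phase Transitions in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines, up to a constant factor in the exponent, how many phase transitions weight decay can induce in a deep linear net. Fix any number of hidden layers larger than one. For $d$ inputs, $k$ outputs and $r=\min(d,k)$, we prove that the maximal number of phases is $\exp\Theta(r^2+r\log d)$. An $n\times n$ net can thus have $2^{\Theta(n^2)}$ first-order transitions, which is exponential in its number of weights. This happens at constant rank and for inputs arbitrarily close to white, although white inputs allow only $n$ transitions. We also show that two outputs suffice for transitions of every odd Ehrenfest order.

---

The phase diagram of a learning machine tells us how its optimal state responds to a hyperparameter. Ziyin and Ueda [1], building on Ref. [2], treated the optimal loss of a linear net with one output as a free energy. They proved that the onset of learning under weight decay is of second order with one hidden layer and of first order with more, and they proposed that depth and Ehrenfest order are aligned. A Landau theory of this onset for other regularizers and activations was given in Ref. [3].

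Nets with several outputs show cascades of transitions [4]. The closest work to ours is that of Ladewig, Ersoy and Wiesner [4], who solved the case where the input and input–output covariances are aligned. They found one transition for each singular direction, at which the rank changes (see Ref. [5] for white inputs). We know of no earlier example of a fully connected linear net with more first-order transitions than inputs.

Here we find how far this picture extends to general data. For every fixed number $D\ge2$ of hidden layers,

1. we bound the number of transitions of all orders by $\exp O(r^2+r\log d)$ (Theorem 1);
2. we show that this rate is attained by first-order transitions (Theorem 4), by constructing
   - (a) $2^{\Omega(r^2)}$ transitions at constant rank for nearly white inputs (Theorem 2);
   - (b) $\lfloor d/r^2\rfloor^r-1$ transitions when there are many inputs (Theorem 3);
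3. we prove that these cascades survive perturbed data, weakly stochastic neurons and tanh activations (Theorem 5);
4. we construct transitions of every odd order (Theorem 6).

Appendix A contains the formal statements and all proofs.

## Results

**Formal framework.** Let $x\in\mathbb R^d$ and $y\in\mathbb R^k$ have finite second moments, and let $A_0=\mathbb E[xx^T]$. We consider $D\ge 2$ hidden layers, each of width at least $r$, and the loss
$$
\ell(w,\gamma)=\mathbb E\|W_{D+1}\cdots W_1x-y\|^2+\gamma\sum_{i=1}^{D+1}\|W_i\|_F^2,\qquad L(\gamma)=\min_w\ell(w,\gamma). \tag{1}
$$
This is the model of Ref. [1] with vector outputs and, until Theorem 5, without neuron noise.

**Definition 1.** A point $\gamma^*>0$ is a *phase transition* if $L$ is not real-analytic there. Its *order* is the least $n$ such that $L$ is not $C^n$ on any neighborhood of $\gamma^*$.

The *phases* are the intervals into which the transitions divide $(0,\infty)$. Table 1 summarizes how many there can be.

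| data | maximal number of phases |
|---|---|
| white or aligned [4] | $r+1$ |
| $d=k=r$, condition number of $A_0$ at most any given $\kappa>1$ | $\exp\Theta(r^2)$ |
| arbitrary | $\exp\Theta(r^2+r\log d)$ |

*Table 1: Size of the phase diagram at a fixed depth $D\geq2$.*

**A matrix order parameter.** The order parameter of Ref. [1] is the norm of the last layer. We use its rescaled Gram matrix $H$. For aligned data only the eigenvalues of $H$ matter. In general, its eigenvectors contribute $r(r-1)/2$ angles. In the upper bound, each eigenvalue costs a power of $d$ and each angle costs a constant factor. The proof uses Bézout's inequality, as do the counts of stationary points in Ref. [6].

**Transitions without a change of rank.** Ranks can label $r+1$ phases, and subsets of learned modes can label $2^r$. Theorem 2 exceeds both counts, so neither labeling describes the phases of a general deep linear net.

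Exponentially long regularization paths are known for the Lasso [7] and for support vector machines [8]. Those problems are convex, and their designs can couple any two variables at will. In Eq. (1) with $d=k=n$, the $n^2$ entries of the end-to-end map interact through only $O(n^2)$ data parameters. The difficulty is to obtain $\Omega(n^2)$ independent binary choices from so little freedom.

**Mechanism.** We first show that the matrix equation $X^2+\Lambda X\Lambda=K$ can have $2^{\Omega(n^2)}$ isolated real solutions. The tool is Strassen's degeneration of a matrix product into independent scalar products [9], combined with the familiar deformation to a binomial system [10].

Next we express these solutions as common invariant subspaces of four matrices, in the manner of quiver Grassmannians [11]. The orthogonality of the eigenvectors of $H$ then turns the subspaces into degenerate ground states of a net. A small perturbation makes each of them optimal on its own interval of $\gamma$.

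**Depth and Ehrenfest order.** With one output, Eq. (1) has transitions of orders one and two only. With two outputs the order is unbounded at every depth $D\ge2$. The alignment of depth and order found in Ref. [1] for the onset of learning therefore does not extend to the whole phase diagram.

## Discussion

At fixed depth, the phase diagram of a linear net can be as large as algebraic degree permits, up to the constant in the exponent. These are worst-case results. Our cascades occur on open sets of data, but they occupy narrow windows of $\gamma$ and have small latent heats. The transitions of high order are finely tuned. Several questions remain:

1. What is the optimal constant in the exponent? Our upper and lower constants are far apart.
2. How many transitions occur for random data?
3. How many transitions can carry a latent heat above a given threshold?
4. Which even orders occur with a given number of outputs?

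## A. Main Results

### A.1 Theorem Statements

Throughout, $D\ge2$. The first theorem needs no genericity assumption.

**Theorem 1.** *For any data, $L$ has at most $9\,(4Dd+1)^{2r}\,6^{r(r+1)}$ phase transitions.*

The next two theorems give the lower bounds.

**Theorem 2.** *Let $n\ge1$ and $\kappa>1$. There is a finite dataset with $d=60n$ and $k=30n$ such that:*

- *$A_0$ has two distinct eigenvalues, and its condition number is at most $\kappa$;*
- *$L$ has at least $2^{n(n+1)/6}-1$ first-order transitions in an interval on which every optimal end-to-end map has rank $15n$.*

**Theorem 3.** *Let $r,m\ge1$. There is a finite dataset with $k=r$ and $d=r^2m$ for which $L$ has at least $m^r-1$ first-order transitions.*

Together they determine the growth rate.

**Theorem 4.** *Let $N(d,k)$ be the maximal number of transitions, and $N_1(d,k)$ the maximal number of first-order transitions. There are an absolute constant $c>0$ and a constant $C_D$ such that, for all $d,k\ge1$,*
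$$
c\,(r^2+r\log d)\le\log(1+N_1)\le\log(1+N)\le C_D\,(r^2+r\log d).
$$

The cascades depend neither on exact tuning nor on linearity.

**Theorem 5.** *The lower bounds on the number of first-order transitions in Theorems 2 and 3 still hold after any one of the following changes:*

1. *the data points are perturbed by a sufficiently small amount;*
2. *the hidden neurons are multiplied by independent noises of mean $1$ and sufficiently small variance, and the loss is averaged over them;*
3. *the hidden neurons use a $C^1$ activation $\varphi$ with $\varphi(0)=0$ and $\varphi'(0)=1$, and the labels are multiplied by a sufficiently small positive constant.*

The last theorem concerns the order.

**Theorem 6.** *For every odd $n\ge3$, there is a finite dataset with $k=2$ and $d=8(n+1)$ for which $L$ has a transition of order exactly $n$. For $k=1$, every transition has order one or two.*

### A.2 Three Useful Lemmas

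Rotate the inputs so that $A_0=\operatorname{diag}(a_j)$, and let $c_j=\mathbb E[yx_j]$. Note that $c_j=0$ if $a_j=0$. Define the *potential* of the data by
$$
G(h)=hI-\sum_{j=1}^d\phi_{a_j}(h)\,c_jc_j^T,\qquad \phi_a(h)=\frac{h^D}{1+ah^D}.
$$
For $H\succeq0$ with orthonormal eigenpairs $(\lambda_i,u_i)$, write $G[H]=\sum_iu_i^TG(\lambda_i)u_i$, and likewise for other matrix functions. This quantity is independent of the eigenbasis and continuous in $H$. The effective loss is
$$
\bar\ell(H,\tau)=G[H]+(\tau-1)\operatorname{tr}H,\qquad \tau=D\gamma^{1+1/D}.
$$
The change from $\gamma$ to $\tau$ is an analytic diffeomorphism of $(0,\infty)$, so it preserves transitions and their orders.

**Lemma 1.** *If the widths are at least $k$, then $L(\gamma)=\mathbb E\|y\|^2+\min_{H\succeq0}\bar\ell(H,\tau)$. For every global minimizer $w$, the matrix $H=\gamma^{-1/D}W_{D+1}W_{D+1}^T$ minimizes $\bar\ell$, has the rank of the end-to-end map, and satisfies $\|w\|^2=(D+1)\gamma^{1/D}\operatorname{tr}H$.*

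*Proof.* Let $B=W_{D+1}\cdots W_2$, and suppose that $BB^T=\gamma H^D$. Optimizing column $j$ of $W_1$ gives
$$
\min_z\left(a_j\|Bz\|^2-2c_j^TBz+\gamma\|z\|^2\right)=-c_j^T\phi_{a_j}(H)c_j .
$$
Stationary points obey the standard balance relations $W_{i+1}^TW_{i+1}=W_iW_i^T$ (see, e.g., Ref. [4]). For the stated $H$, these give $BB^T=\gamma H^D$ and $\|W_i\|_F^2=\gamma^{1/D}\operatorname{tr}H$ for all $i$. They also give $(BW_1)(BW_1)^T=(\gamma^{1/D}H)^{D+1}$. Thus $L(\gamma)=\mathbb E\|y\|^2+\bar\ell(H,\tau)$.

Conversely, take any $H\succeq0$. Set $W_2=\dots=W_{D+1}=\gamma^{1/(2D)}H^{1/2}$, padded with zeros, and optimize $W_1$. The resulting loss is $\mathbb E\|y\|^2+\bar\ell(H,\tau)$. $\square$

Every function
$$
G(h)=hI-\sum_{l=1}^M\phi_{a_l}(h)Z_l,\qquad a_l>0,\quad Z_l\succeq0, \tag{2}
$$
is the potential of a dataset with $d=kM$. To see this, write each $Z_l$ as a sum of $k$ terms $c_jc_j^T$, and repeat $a_l$ accordingly. Then take the $d$ data points $(\sqrt{da_j}\,e_j,\sqrt{d/a_j}\,c_j)$.

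Comparison with $H=0$ shows that minimizers obey $\tau\operatorname{tr}H\le\sum_l\operatorname{tr}Z_l/a_l$. They therefore stay bounded in all the limits below.

Call a compact interval of $\tau$ *split* by a continuous function $\lambda(\tau)$ if two conditions hold:

- $\operatorname{tr}H-\lambda(\tau)\neq0$ for every minimizer $H$ at every $\tau$ in the interval;
- this difference is positive for all minimizers at one endpoint and negative for all minimizers at the other.

**Lemma 2.** *A split interval has a first-order transition in its interior. The same holds, for all large $j$, if the data term of Eq. (1) is replaced by continuous functions $\ell_0^{(j)}\ge0$ that converge to it locally uniformly.*

*Proof.* By Lemma 1, the sign conditions hold for $\|w\|^2-(D+1)\gamma^{1/D}\lambda$. Minimizers of the perturbed losses satisfy $\gamma\|w\|^2\le\ell_0^{(j)}(0)$, and their limit points minimize the original loss. Hence the sign conditions also hold for large $j$.

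In either case, consider the set of $\gamma$ having a minimizer of positive sign, and the set having a minimizer of negative sign. These sets are closed and nonempty, and they cover the interval. They therefore meet at some $\gamma^*$, which cannot be an endpoint.

Each minimizer $w$ at $\gamma^*$ gives $L(\gamma)\le L(\gamma^*)+(\gamma-\gamma^*)\|w\|^2$. The concave function $L$ thus has two different supporting slopes at $\gamma^*$. $\square$

The third lemma applies the classical construction of multipoint Padé approximants by Gaussian quadrature [12].

**Lemma 3.** *Let $h_1,\dots,h_M>0$ be nodes, with repetitions allowed. There are distinct $a_l>0$ and weights $\zeta_l>0$ such that $g(h)=h-\sum_{l=1}^M\zeta_l\phi_{a_l}(h)$ is nonnegative and vanishes only at $0$ and at the nodes. At a node of multiplicity $p$, it vanishes to order $2p$.*

*Moreover, prescribe symmetric matrices as the first $p$ Taylor coefficients at each node of multiplicity $p$. Some $\Delta(h)=\sum_l\phi_{a_l}(h)\Delta_l$ has these coefficients, and $gI+\epsilon\Delta$ has the form (2) for small $\epsilon$.*

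*Proof.* Put $s=h^D$ and $\theta=1/D$. Then
$$
h=\int_0^\infty\phi_a(h)\,d\mu(a),\qquad d\mu=\frac{\sin\pi\theta}{\pi}a^{-\theta}da .
$$
Let $\Pi(a)=\prod_i(1+ah_i^D)$ and $d\nu=d\mu/\Pi^2$. The measure $\nu$ has finite moments up to degree $2M-1$. Its Gaussian quadrature has $M$ distinct positive points $a_l$ and positive weights $\nu_l$, and it is exact up to that degree.

Let $\zeta_l=\nu_l\Pi(a_l)^2$, $\omega(a)=\prod_l(a-a_l)$ and $\rho=\Pi(-1/s)^2/\omega(-1/s)^2$. Then $(\Pi^2-\rho\omega^2)/(1+as)$ is a polynomial in $a$ of degree at most $2M-1$. Applying the quadrature to it gives
$$
g(h)=s\rho\int_0^\infty\frac{\omega(a)^2}{1+as}\,d\nu(a).
$$
Since $\Pi(-1/s)=\prod_i(1-h_i^D/s)$, the claims about $g$ follow.

The $\phi_{a_l}$ span all functions $s\,q(s)/\prod_l(1+a_ls)$ with $\deg q<M$. Entrywise Hermite interpolation therefore gives $\Delta$. Finally, $\zeta_lI-\epsilon\Delta_l\succ0$ for small $\epsilon$. $\square$

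### A.3 Proof of Theorem 1

*Proof.* Projecting the last layer onto the span of the $c_j$ does not increase the loss. We may therefore assume $k=r$. Writing the eigenvalues of $H$ as $b_i^2$, it suffices to study
$$
\bar L(\tau)=\min_{b\in\mathbb R^r,\ U\in O(r)}\Phi_\tau,\qquad \Phi_\tau=\sum_i\left(\tau b_i^2-u_i^TF(b_i)u_i\right),
$$
where $F(b)=\sum_j\phi_{a_j}(b^2)c_jc_j^T$ and the $u_i$ are the columns of $U$.

Define the degree of a complex affine algebraic set as the sum of the degrees of its irreducible components. This degree is submultiplicative under intersections and products. It does not increase when a set is replaced by the closure of a linear image [13].

Let $q(b)=\prod_j(1+a_jb^{2D})$. The set
$$
\mathcal K=\{(b,\,1/q(b),\,F(b),\,F'(b)):b\in\mathbb C,\ q(b)\ne0\}
$$
is a closed irreducible curve. Over the common denominator $q^2$, its parametrization involves polynomials of degree at most $4Dd+1$. Hence $\deg\mathcal K\le4Dd+1$.

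Take $r$ copies of $\mathcal K$, with coordinates including $b_i,F_i,F_i'$, and further complex variables $U,\tau,z$. Impose
$$
U^TU=I,\qquad u_i^T(F_i-F_j)u_j=0\quad(i<j),\qquad 2\tau b_i=u_i^TF_i'u_i,\qquad z=\sum_i(\tau b_i^2-u_i^TF_iu_i).
$$
These are $r(r+1)/2$ quadrics and $r(r+1)/2+1$ cubics. The solution set has degree at most
$$
m=3\,(4Dd+1)^r\,6^{r(r+1)/2}.
$$

For fixed $\tau$, the equations say that $z$ is a critical value of $\Phi_\tau$ on the smooth variety $\{b:\text{all }q(b_i)\ne0\}\times O(r,\mathbb C)$. A regular function on a smooth complex variety has finitely many critical values. The projection of the solution set to the $(\tau,z)$ plane thus has dimension at most one. It follows that a nonzero polynomial $P$ of degree at most $m$ satisfies $P(\tau,\bar L(\tau))=0$ for all $\tau>0$.

We may take $P$ squarefree. Since $\bar L$ is continuous, we may also remove the factors that depend on $\tau$ alone. The resultant of $P$ and $\partial_zP$ with respect to $z$ is then a nonzero polynomial of degree at most $m^2$. Away from its roots, $\partial_zP(\tau,\bar L(\tau))\ne0$, and $\bar L$ is analytic by the implicit function theorem. $\square$

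### A.4 Two Algebraic Lemmas

**Lemma 4.** *There are real $n\times n$ matrices $\Lambda,K$ for which the number of real solutions of $X^2+\Lambda X\Lambda=K$ is finite and at least $2^{n(n+1)/6}$.*

*Proof.* Index rows and columns by $0,\dots,m$, where $m=n-1$. Following Strassen [9], use the symmetric weights
$$
\alpha_{ij}=2ij+\tfrac12(i^2+j^2)-m(i+j)+\tfrac13m^2,
$$
which satisfy $\alpha_{il}+\alpha_{lj}+\alpha_{ij}=(i+j+l-m)^2$. Fix $\beta>4\max|\alpha_{ij}|$. For $\eta>0$, set
$$
X_{ij}=\eta^{\alpha_{ij}}x_{ij},\qquad \Lambda=\operatorname{diag}\big(\eta^{\beta(m/2+1/4-i)}\big),\qquad K_{ij}=\eta^{-\alpha_{ij}}\mathbf 1_{i+j\le m}.
$$
After multiplication by $\eta^{\alpha_{ij}}$, entry $(i,j)$ of the equation reads
$$
\sum_l\eta^{(i+j+l-m)^2}x_{il}x_{lj}+\eta^{p_{ij}}x_{ij}=\mathbf 1_{i+j\le m},\qquad p_{ij}=2\alpha_{ij}+\beta\left(m+\tfrac12-i-j\right).
$$
The exponent $p_{ij}$ is positive if $i+j\le m$ and negative otherwise. In the second case, divide the equation by $\eta^{p_{ij}}$. As $\eta\to0$, the coefficients converge to those of the system
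$$
x_{il}x_{lj}=1\quad(i+j+l=m),\qquad x_{ij}=0\quad(i+j>m).
$$

There are $n(n+1)/2$ triples with sum $m$. The first group of equations decouples over their cyclic classes, of which there are at least $n(n+1)/6$. A class of size three involves three distinct unknowns and reads
$$
x_{il}x_{lj}=x_{lj}x_{ji}=x_{ji}x_{il}=1 .
$$
A class of size one reads $x_{ii}^2=1$. In both cases there are two real solutions, each with Jacobian determinant $\pm2$.

The limiting system thus has at least $2^{n(n+1)/6}$ nondegenerate real solutions. They persist for small $\eta$, and then under a small change of $K$. By Sard's theorem, we can choose this change so that $K$ is a regular value of $X\mapsto X^2+\Lambda X\Lambda$. The real solution set is then discrete and algebraic, hence finite. $\square$

**Lemma 5.** *Let $q>0$, and let $\chi$ be any real function on $\{0,\dots,5n\}$. There are $5n\times5n$ matrices $T_1,\dots,T_4$, a symmetric matrix $Q$ and a unit vector $e$ with the following property.*

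*Let $\mathcal P$ be the set of orthogonal projections onto common invariant subspaces of the $T_l$. Put $\xi(P)=e^TPe$ and*
$$
\mathcal E_t(P)=\operatorname{tr}(QP)-\frac{2t\,\xi(P)+\xi(P)^2}{2q}-\frac{t^2}2\chi(\operatorname{rank}P).
$$
*For some $J\ge2^{n(n+1)/6}$, there are $P^1,\dots,P^J\in\mathcal P$ of rank $2n$ and numbers $1<t_1<\dots<t_J<2$ such that:*

- *$\xi(P^1)<\dots<\xi(P^J)$;*
- *for $t\in[1,2]$, every minimizer of $\mathcal E_t$ on $\mathcal P$ is one of the $P^j$;*
- *$P^j$ is the only minimizer at $t=t_j$.*

*Proof.* Take $\Lambda,K$ from Lemma 4. Write vectors of $\mathbb R^{5n}$ as $(v,x,z;v',x')$, with five blocks of size $n$. Let $T_1,\dots,T_4$ send this vector to
$$
(0,0,0;v',x'),\quad(0,0,0;v,x),\quad(0,0,0;\Lambda v,z),\quad(0,0,0;x,Kv-\Lambda z).
$$
Call a subspace a *graph* if it has the form $(x,z,x')=W(v,v')$ for a $3n\times2n$ matrix $W$.

A graph is invariant under $T_1$ exactly when it has the form $x=Xv$, $z=Zv$, $x'=Yv'$. Invariance under $T_2,T_3,T_4$ then says $X=Y$, $Z=Y\Lambda$ and $YX=K-\Lambda Z$. The invariant graphs therefore correspond bijectively to the $J$ solutions in Lemma 4. Denote their matrices by $W^1,\dots,W^J$.

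Reorder the coordinates so that $(v,v')$ comes first. A block-diagonal conjugation of the $T_l$ replaces every $W^j$ by $S_2W^jS_1$, for any invertible $S_1,S_2$. A generic choice makes the $(1,1)$ entries $\omega_j$ distinct. Scaling makes them as small as we wish, and we order them increasingly. By then shrinking all other rows and columns, we can bring $W^j$ arbitrarily close to $\omega_jE_{11}$, where $E_{11}$ is the matrix unit.

Let $P^0$ project onto the first $2n$ coordinates, and set
$$
e=\frac{e_1+e_{2n+1}}{\sqrt2},\qquad Q=\mu(I-2P^0)+\frac2q\,ee^T,\qquad s=\xi(P)-\frac12 .
$$
Up to a term independent of $P$,
$$
\mathcal E_t(P)=\mu\|P-P^0\|_F^2-\frac{s^2}{2q}-\frac{(t-3/2)s}{q}-\frac{t^2}2\chi(\operatorname{rank}P).
$$
For $t\in[1,2]$, the sum of the last three terms is bounded in absolute value by a constant $C$ that depends only on $q$ and $\chi$. Fix $\mu>4C+1/q$.

If the range of $P$ is not a graph, some unit vector is fixed by one of $P,P^0$ and killed by the other. In that case $\|P-P^0\|_F\ge1$. Such a $P$ has higher energy than any projection with $\|P-P^0\|_F^2\le1/2$. Once the $W^j$ are small, all minimizers are therefore graphs.

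For the graph of $\tan\vartheta\,E_{11}$ with $|\vartheta|<\pi/4$, we have $s=\frac12\sin2\vartheta$ and $\|P-P^0\|_F^2=1-\sqrt{1-4s^2}$. Up to a function of $t$, its energy is
$$
f(s)-\frac{(t-3/2)s}q,\qquad f(s)=\mu\left(1-\sqrt{1-4s^2}\right)-\frac{s^2}{2q}.
$$
Here $f''>0$ and $f'(0)=0$. Let $s_j$ correspond to $\tan\vartheta=\omega_j$. Then $s_j$ is the unique minimizer at $t_j=3/2+qf'(s_j)$, and $t_j\in(1,2)$ when the $\omega_j$ are small.

Only finitely many strict inequalities are required. They persist when each $W^j$ is sufficiently close to $\omega_jE_{11}$. $\square$

### A.5 Proof of Theorem 2

*Proof.* **Step 1: six scalar wells.** Choose $0<a_-<D-1<a_+$ with $a_+/a_-\le\min(\kappa,2)$, and write $\phi_\pm=\phi_{a_\pm}$. Let
$$
(m_0,\dots,m_6)=(0,\,1,\,\nu,\,1+\nu,\,2\nu,\,1+4\nu,\,0),\qquad h_\alpha=m_{\alpha-1}+m_\alpha\quad(1\le\alpha\le6).
$$
The $h_\alpha$ are distinct. Fix $\nu>0$ so small that $a_-h_\alpha^D<D-1<a_+h_\alpha^D$ for all $\alpha$.

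Put $s=h^D$, $\theta=1/D$ and $\psi(s)=s^{\theta-1}(1+a_-s)(1+a_+s)$. Then
$$
h-\zeta_-\phi_--\zeta_+\phi_+=\frac{s\,[\psi(s)-\zeta_-(1+a_+s)-\zeta_+(1+a_-s)]}{(1+a_-s)(1+a_+s)}. \tag{3}
$$
We have
$$
s^{3-\theta}\psi''=(1-\theta)(2-\theta)-\theta(1-\theta)(a_-+a_+)s+\theta(1+\theta)a_-a_+s^2 .
$$
This quadratic has negative discriminant, because
$$
\frac{(a_-+a_+)^2}{4a_-a_+}\le\frac98<1+\frac2{\theta(1-\theta)}.
$$
Thus $\psi''>0$.

The function subtracted from $\psi$ in (3) can be any affine function of $s$. Let $g_{\alpha\beta}$ be the function (3) obtained from the chord of $\psi$ through $h_\alpha^D$ and $h_\beta^D$, or from the tangent if $\alpha=\beta$. Since $\psi''>0$, and $g_{\alpha\beta}(h)/h\to1$ at both $0$ and $\infty$, the ratio
$$
\frac{(1+h)^2\,g_{\alpha\beta}(h)}{h(h-h_\alpha)(h-h_\beta)}
$$
extends to a positive continuous function on $[0,\infty]$. Consequently, $g_{\alpha\alpha}\geq 0$ vanishes only at $0$ and $h_\alpha$, and
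$$
q_\alpha:=g_{\alpha\alpha}''(h_\alpha)>0,\qquad |g_{\alpha\beta}|\le C\sqrt{g_{\alpha\alpha}g_{\beta\beta}}. \tag{4}
$$

Both coefficients $\zeta_\pm$ of $g_{\alpha\alpha}$ are positive. Indeed, at $s=h_\alpha^D$ put $y_\pm=a_\pm s/(1+a_\pm s)$. Tangency expresses $s\psi'/\psi$ as an affine combination of $y_+$ and $y_-$, whose weights have the signs of $\zeta_-$ and $\zeta_+$. Our choice of $h_\alpha$ gives $y_-<1-\theta<y_+$. Hence $s\psi'/\psi=y_-+y_+-(1-\theta)$ lies strictly between $y_-$ and $y_+$, and both weights are positive.

**Step 2: the data.** Apply Lemma 5 with $q=q_1$ and
$$
\chi(p)=p\sum_{\alpha\text{ odd}}\frac1{q_\alpha}+(5n-p)\sum_{\alpha\text{ even}}\frac1{q_\alpha}.
$$
On $\mathbb R^k=(\mathbb R^{5n})^6$, let $B$ be the symmetric block matrix with
$$
B_{\alpha+1,\alpha}=I\quad(1\le\alpha\le5),\qquad B_{41}=T_1,\quad B_{61}=T_2,\quad B_{63}=T_3,\quad B_{25}=T_4 .
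$$
All blocks other than these and their transposes vanish.

For small $\epsilon>0$, let $R=(I+\epsilon B)^{1/2}$. Its block columns satisfy $R_\alpha^TR_\alpha=I$, and $R_\alpha^TR_\beta=\epsilon B_{\alpha\beta}$ for $\alpha\ne\beta$. Choose $\rho_0,\rho_1$ in the span of $\phi_\pm$ with $\rho_0(h_1)=1$, $\rho_1(h_1)=0$ and $\rho_1'(h_1)=-1$.

For $u=Rv$ with $v=(v_1,\dots,v_6)$, define symmetric matrix functions $G_0$ and $G$ by
$$
u^TG_0(h)u=\sum_\alpha g_{\alpha\alpha}(h)\|v_\alpha\|^2+\epsilon\sum_{\alpha\ne\beta}g_{\alpha\beta}(h)\,v_\alpha^TB_{\alpha\beta}v_\beta,
$$
$$
u^TG(h)u=u^TG_0(h)u+\delta\rho_1(h)(e^Tv_1)^2+\delta^2\rho_0(h)\,v_1^TQv_1,
$$
where $0<\delta\le\epsilon$ is chosen in Step 3.

The coefficient of $h$ is $v^T(I+\epsilon B)v=\|u\|^2$, so $G=hI-\phi_-Z_--\phi_+Z_+$. As $\epsilon\to0$, the matrices $Z_\pm$ tend to positive diagonal matrices by Step 1. For small $\epsilon$, the function $G$ thus has the form (2). It is the potential of a dataset with $d=60n$ and input variances $a_\pm$. We study the window
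$$
\tau=1-\delta t,\qquad t\in[1,2].
$$

**Step 3: ground states.** By (4),
$$
u^TG_0(h)u\ge(1-C'\epsilon)\sum_\alpha g_{\alpha\alpha}(h)\|v_\alpha\|^2, \tag{5}
$$
with $C'$ independent of $\epsilon$. Hence $G_0[H]\ge0$. Equality holds exactly when every nonzero eigenvalue is some $h_\alpha$, with eigenspace in the range of $R_\alpha$.

Since eigenspaces are orthogonal, the zeros of $G_0[\cdot]$ are the matrices $\sum_\alpha h_\alpha R_\alpha P_\alpha R_\alpha^T$, where the $P_\alpha$ are orthogonal projections satisfying
$$
P_\alpha B_{\alpha\beta}P_\beta=0\qquad(\alpha\ne\beta). \tag{6}
$$
Condition (6) is closed and does not involve $\epsilon$. It includes $P_{\alpha+1}P_\alpha=0$, and so
$$
\sum_\alpha h_\alpha\operatorname{rank}P_\alpha=\sum_{\alpha=1}^5m_\alpha(\operatorname{rank}P_\alpha+\operatorname{rank}P_{\alpha+1})\le 5n\sum_{\alpha=1}^5m_\alpha=:S. \tag{7}
$$
Equality requires $(P_\alpha)=(P,I-P,P,I-P,P,I-P)$. For such a tuple, (6) says $(I-P)T_lP=0$ for all $l$, that is, $P\in\mathcal P$.

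For fixed $\epsilon$, the minimizers of $\bar\ell$ approach the zero set of $G_0[\cdot]$ as $\delta\to0$, uniformly in $t$. Choose $\delta=\delta(\epsilon)\le\epsilon$ so that they all lie within distance $\epsilon$ of that set.

**Step 4: lifting the degeneracy.** Take any sequence $\epsilon\to0$, $t\to t_*$, with corresponding minimizers $H$. We claim that, along a subsequence, $\operatorname{rank}H=15n$ and
$$
\frac{\operatorname{tr}H-S}{\delta}\longrightarrow t_*\chi(\operatorname{rank}P)+\frac{\xi(P)}{q_1} \tag{8}
$$
for some minimizer $P$ of $\mathcal E_{t_*}$ on $\mathcal P$.

For a unit vector $v$ in block $1$, put $\xi_v=(e^Tv)^2$ and $Q_v=v^TQv$. For unit vectors in the other blocks, put $\xi_v=Q_v=0$. In block $\alpha$, put $x_v=(t+\xi_v)/q_\alpha$.

*Upper bound.* Let $P\in\mathcal P$, and form the alternating tuple $(P_\alpha)$. Choose orthonormal bases of the ranges of the $P_\alpha$. If $Pe\ne0$, let one basis vector in block $1$ be parallel to $Pe$, so that $\sum\xi_v^2=\xi(P)^2$.

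The vectors $R_\alpha v$ are orthonormal. Give them the eigenvalues $h_\alpha+\delta x_v$, and give their orthogonal complement the eigenvalue $0$. By Taylor expansion, the vector $R_\alpha v$ contributes
$$
-\delta th_\alpha+\delta^2\left[Q_v-\tfrac12q_\alpha x_v^2+O(\delta)\right]
$$
to $\bar\ell$. Summing and optimizing over $P$ gives
$$
\min\bar\ell\le-\delta tS+\delta^2\left[\min_{\mathcal P}\mathcal E_{t_*}+o(1)\right]. \tag{9}
$$

*Lower bound.* Pass to a subsequence along which all eigenpairs $(\lambda,u)$ of $H$ converge. Since $R\to I$, the limit of $H$ is $\bigoplus_\alpha h_\alpha P_\alpha$ for a tuple satisfying (6). Each eigenpair contributes $u^TG(\lambda)u-\delta t\lambda$ to $\bar\ell$.

If $\lambda\to0$, then (5) and $\rho_0(\lambda),\rho_1(\lambda)=O(\lambda)$ show that this contribution is eventually at least $\lambda/2$. By optimality, $\lambda$ is then exactly $0$.

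If $\lambda\to h_\alpha$, then $u$ tends to a unit vector $v$ in block $\alpha$. These limits form an orthonormal basis of the range of $P_\alpha$. Write $\lambda=h_\alpha+\delta x$, without assuming that $x$ is bounded.

For $\alpha\ne1$, the two perturbation terms in $G$ are $O(\delta)\|(R^{-1}u)_1\|^2$. They are absorbed by the block-$1$ term of (5), because $g_{11}(h_\alpha)>0$. For $\alpha=1$, we use $\rho_1(\lambda)=-(1+o(1))\delta x$ and $\rho_0(\lambda)\to1$. In both cases the contribution is at least
$$
-\delta th_\alpha+\delta^2\left[\left(\tfrac12q_\alpha+o(1)\right)x^2-(t+\xi_v+o(1))\,x+Q_v+o(1)\right].
$$
Completing the square, we bound this from below by
$$
-\delta th_\alpha+\delta^2\left[Q_v-\tfrac12q_\alpha x_v^2+\tfrac14q_\alpha(x-x_v)^2+o(1)\right].
$$

Sum these bounds and compare with (9). Since $t\ge1$, the terms of order $\delta$ force equality in (7). Thus $P:=P_1\in\mathcal P$ and $\operatorname{rank}H=15n$. Using $\sum\xi_v=\xi(P)$ and $\sum\xi_v^2\le\xi(P)^2$, the terms of order $\delta^2$ give
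$$
\mathcal E_{t_*}(P)+\sum\tfrac14q_\alpha(x-x_v)^2\le\min_{\mathcal P}\mathcal E_{t_*}+o(1).
$$
So $P$ is a minimizer, and every $x-x_v$ tends to $0$. Since $\operatorname{tr}H=S+\delta\sum x$, this proves (8).

**Step 5: counting.** For all sufficiently small $\epsilon$, each interval $t_j\le t\le t_{j+1}$ is split by
$$
S+\delta\left(t\,\chi(2n)+\frac{\xi(P^j)+\xi(P^{j+1})}{2q_1}\right).
$$
Otherwise, a sequence of minimizers violating a sign condition would contradict (8) and Lemma 5. In the same way, every minimizer in the window has rank $15n$ once $\epsilon$ is small. Lemmas 1 and 2 now give $J-1$ distinct first-order transitions and the claim about the rank. $\square$

### A.6 Proof of Theorem 3

We make the energy quadratic in an integer whose digits are chosen separately. This device is familiar from parametric discrete optimization (cf. Ref. [14]).

*Proof.* Apply Lemma 3 to the $rm$ distinct nodes $x+a/r$, where $1\le a\le r$ and $x\in m^{a-1}\{0,\dots,m-1\}$. With $f_a=\sum_{b\ne a}e_b$, prescribe
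$$
\Delta(x+a/r)=-e_ae_a^T-\eta x\,(e_af_a^T+f_ae_a^T)+\tfrac r2\eta^2x^2I .
$$
The potential $gI+\epsilon\Delta$ is realized with $d=r^2m$.

Put $\tau=1-\epsilon\eta^2t$ with $0\le t\le m^r-1$. For fixed $\eta$ and $\epsilon\to0$, the minimizers accumulate at minimizers of
$$
\Delta[H]-\eta^2t\operatorname{tr}H \tag{10}
$$
over the matrices whose eigenvalues are nodes or $0$.

At $\eta=0$, Bessel's inequality bounds (10) from below by minus the number of distinct indices $a$ in the spectrum, and the value $-r$ is attained. For small $\eta$, a minimizer therefore has exactly one eigenvalue $x_a+a/r$ for each $a$.

Fix such a spectrum. Sign its eigenvectors $u_a$ so that $e_a^Tu_a\ge0$. Then $1-(e_a^Tu_a)^2\ge\frac12\|u_a-e_a\|^2$, while the term linear in $\eta$ is $O(\eta\|u_a-e_a\|)$. The optimal eigenvector matrix is thus $\exp(\eta\Omega)$, with $\Omega$ skew-symmetric and bounded. Expansion gives
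$$
\Delta[H]=-r+\eta^2\Big[\sum_{a<b}\big(2\Omega_{ba}^2-2(x_a-x_b)\Omega_{ba}\big)+\tfrac r2\sum_ax_a^2\Big]+O(\eta^3).
$$
The minimum of the bracket over $\Omega$ is
$$
-\tfrac12\sum_{a<b}(x_a-x_b)^2+\tfrac r2\sum_ax_a^2=\tfrac12X^2,\qquad X=\sum_ax_a .
$$

The integer $X$ takes every value in $\{0,\dots,m^r-1\}$, and $\operatorname{tr}H=X+(r+1)/2$. Up to a term independent of $X$, the optimal value of (10) for this spectrum is $\frac12\eta^2(X-t)^2+O(\eta^3)$.

Fix $\eta$ so small that $X=t$ is the only optimal choice at every integer $t$. For small $\epsilon$, each of the $m^r-1$ intervals $j\le t\le j+1$ is then split by the constant $j+1+r/2$. Lemma 2 gives the result. $\square$

### A.7 Proof of Theorem 4

*Proof.* The upper bound follows from Theorem 1. For the lower bound, note that appending zero coordinates to the data leaves $L$ unchanged.

For the single data point $x=y=1$, we have $\bar\ell=\tau h-\phi_1(h)$. At $\tau=\max_{h>0}\phi_1(h)/h$, both $0$ and a positive $h$ are optimal. Hence $N_1\ge1$ always. Together with Theorem 2 for $n=\lfloor r/60\rfloor$ when $r\geq60$, this gives $\log(1+N_1)\ge c'r^2$ with an absolute constant $c'>0$.

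If $d<4r^4$, then $r\log d=O(r^2)$, and we are done. Otherwise $m=\lfloor d/r^2\rfloor\ge\sqrt d$, and Theorem 3 also gives $\log(1+N_1)\ge\frac12r\log d$. $\square$

### A.8 Proof of Theorem 5

*Proof.* Both constructions produce finitely many split intervals with disjoint interiors. By Lemma 2, it suffices to check that the nonnegative data term converges locally uniformly to that of Eq. (1).

In the first two cases, the data term is a polynomial in the weights, the data points and the noise variance, so convergence is immediate.

In the third case, let $f_w$ be the nonlinear net. Multiply the labels by $\eta^{D+1}$, and substitute $w=\eta w'$ and $\gamma=\eta^{2D}\gamma'$. After division by $\eta^{2D+2}$, the loss becomes
$$
\mathbb E\|\eta^{-D-1}f_{\eta w'}(x)-y\|^2+\gamma'\|w'\|^2 .
$$
The dataset is finite and $\varphi(z)=z+o(z)$. The first term thus converges locally uniformly to the linear data term as $\eta\to0$. $\square$

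### A.9 Proof of Theorem 6

*Proof.* In $\mathbb R^2$, let $v_1=e_1$, $v_4=e_2$ and $v_{2},v_3=(e_1\pm e_2)/\sqrt2$. Apply Lemma 3 to the nodes $a=1,2,3,4$, each with multiplicity $n+1$. Prescribe
$$
\Delta(a+x)=-v_av_a^T+\left(\tfrac12x^2+\mathbf 1_{a=4}\,x^n\right)I+O(x^{n+1}).
$$
The potential $gI+\epsilon\Delta$ is realized with $d=8(n+1)$. With $\tau=1-\epsilon t$,
$$
\bar\ell/\epsilon=\operatorname{tr}g(H)/\epsilon+\Delta[H]-t\operatorname{tr}H .
$$

On the zero set of $\operatorname{tr}g(H)$ we have $\Delta[H]\ge-2$. Equality holds only at
$$
H_A=v_1v_1^T+4v_4v_4^T,\qquad H_B=2v_2v_2^T+3v_3v_3^T,
$$
and both matrices have trace $5$. Near either one, use as coordinates the two eigenvalue shifts $x,x'$ and the rotation angle $\vartheta$. Then
$$
\Delta[H]=-2+2\sin^2\vartheta+\tfrac12(x^2+x'^2)+c\,x'^{\,n}+O(|x|^{n+1}+|x'|^{n+1}),
$$
where $c=1$ at $H_A$ and $c=0$ at $H_B$. Both points are nondegenerate local minima of $\Delta[\cdot]$.

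At $t=0$, the global minimizers approach $\{H_A,H_B\}$ as $\epsilon\to0$. Since $g\ge0$, they are exactly $H_A$ and $H_B$ for small $\epsilon$. Fix such an $\epsilon$. The function $g$ vanishes to order $2n+2$ at the nodes, so its contribution joins the error term above.

By the implicit function theorem, $\min\bar\ell/\epsilon$ is, for small $|t|$, the smaller of two analytic branches. On each branch $x,x'=O(t)$, and the values are
$$
-2-5t-t^2+t^n+O(t^{n+1})\qquad\text{and}\qquad-2-5t-t^2+O(t^{n+1}).
$$
Since $n$ is odd, the branches cross at $t=0$. Their derivatives there agree up to order $n-1$ and differ at order $n$. The transition therefore has order exactly $n$.

Finally, let $k=1$, and write $\bar\ell=\tau h-F(h)$ with $F$ analytic and $F'(0)=0$. Suppose that $\min_h\bar\ell$ is $C^2$ near $\tau^*$. Every minimizer equals its derivative, so the minimizer $h_*(\tau)$ is unique and $C^1$.

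If $h_*(\tau^*)=0$, then $h_*$ vanishes nearby, because $\partial_h\bar\ell>0$ near $h=0$. Otherwise, differentiating $F'(h_*)=\tau$ gives $F''(h_*)\ne0$, and $h_*$ is analytic by the inverse function theorem. In both cases there is no transition at $\tau^*$. Since $L$ is continuous, every transition has order one or two. $\square$
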